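\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fid}{\mathrm{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hka}{\hat\kappa}
\newcommand{\hk}{\hat k}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
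\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{Fidelity Estimation Without a Known Reference or a Rank Bound:\\
The Optimal Error for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the root Uhlmann fidelity from $n$ copies each of two unknown quantum states $\rho,\sigma$.  We give one collective measurement, requiring no promise about either state, whose error is $O(\min\{\Err_n(\rho),\Err_n(\sigma)\})$.  Here $\Err_n$ is an explicit function of the spectrum that does not involve the dimension.  The measurement also reports an error bar of this order.  For every spectrum, we prove a lower bound that matches up to a universal constant on the class of states majorizing that spectrum.

For flat spectra, it follows that $\Theta\bigl(q^2/((\varepsilon\log q)^2+(\varepsilon\log q)^4)\bigr)$ copies are necessary and sufficient when the smaller rank is $q\ge2$.  This removes the known reference, the supplied rank bound, and the logarithmic gap from the theorem of Lee and Jo.  For spectra $\lambda_i\propto i^{-\alpha}$ with any fixed $\alpha>1$, the complexity is $\Theta_\alpha\bigl(\varepsilon^{-2-4/(\alpha-1)}/\log^{2+2/\alpha}(1/\varepsilon)\bigr)$.  Thus an inverse-square spectrum has accuracy exponent six when the state is unknown, compared with four when it is known.  The estimator integrates smoothed eigenvalue counts of a block matrix that is affine in the two states.
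\end{abstract}

\tableofcontents

\section{Introduction}

What must be known in advance about two quantum states in order to estimate their fidelity at the optimal rate?  Lee and Jo~\cite{LJ} treat the case in which one state has a known classical description and a bound on the rank of the other is supplied.  We show that neither piece of information is needed to attain their rate.  A single estimator adapts to the full spectra of its two inputs.  For every spectrum, its error is optimal up to a constant factor over the states that are at least as pure as that spectrum.

Throughout, $\Fid(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$, and measurements may be collective.  As in~\cite{LJ}, let $\mathsf S(r,s,\varepsilon)$ be the worst-case number of copies required for additive error $\varepsilon$ and success probability $2/3$, when a known reference has rank at most $r$ and the unknown state has rank at most $s$.  The main theorem of that paper~\cite[Theorem~1.2]{LJ} states that, for large $q=\min\{r,s\}$ and small $\varepsilon$,
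\begin{equation}\label{eq:LJ}
\frac{cq^2}{\varepsilon^2\log^4(q+1)}\le\mathsf S(r,s,\varepsilon)\le\frac{Cq^2}{\varepsilon^2}.
\end{equation}

\subsection{An estimator with no promise on either state}

Let $\sigma$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $n\ge1$.  Define $\kappa=\kappa_n(\sigma)\in[1,\sqrt n]$ and $\Err_n(\sigma)$ by
\begin{equation}\label{eq:rate}
\sum_i\min\{n\lambda_i,\kappa\}=\kappa^2,
\qquad
\Err_n(\sigma)=\left(\sum_i\min\left\{\lambda_i,\frac{\kappa}{n\log^2(e^2\kappa)}\right\}\right)^{1/2}.
\end{equation}
The number $\kappa$ is the part of the rank that is visible with $n$ copies.  For a state that is maximally mixed on $q$ dimensions, it equals $\min\{q,\sqrt n\}$.

\begin{theorem}[Estimation without a promise]\label{thm:upper}
There is a universal constant $C$ with the following property.  For all $n,d\ge1$, there is a measurement, depending only on $n$ and $d$, that takes $\rho^{\otimes n}\otimes\sigma^{\otimes n}$ and returns two numbers $\widehat F,\widehat\delta$.  For all states $\rho,\sigma$ on $\C^d$, with probability at least $9/10$,
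\[
\abs{\widehat F-\Fid(\rho,\sigma)}\le\widehat\delta\le C\min\{\Err_n(\rho),\Err_n(\sigma)\}.
\]
\end{theorem}

Write $\sigma\succ\sigma_0$ if the spectrum of $\sigma$ majorizes that of $\sigma_0$, that is, if $\sum_{i>j}\lambda_i(\sigma)\le\sum_{i>j}\lambda_i(\sigma_0)$ for every $j$.  A rank bound is the special case in which $\sigma_0$ is flat.  If $\sigma\succ\sigma_0$, then $\Err_n(\sigma)\le\Err_n(\sigma_0)$ (Lemma~\ref{lem:rate}).  The next theorem shows that no estimator does better on this class, even if it is given $\sigma_0$ and a classical description of the other state.

\begin{theorem}[Matching lower bound for every spectrum]\label{thm:lower}
There is a universal constant $c>0$ with the following property.  For every $n\ge1$ and every state $\sigma_0$ on $\C^d$ with $d\ge2$, there is a state $\rho_0$ with $\rank\rho_0\le\rank\sigma_0$ such that every estimator $\widehat F$ on $n$ copies of $\sigma$ satisfies
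\[
\mathbb P\left[\abs{\widehat F-\Fid(\rho_0,\sigma)}>c\,\Err_n(\sigma_0)\right]>\frac13
\qquad\text{for some }\sigma\succ\sigma_0.
\]
\end{theorem}

Consider any class $\mathcal C$ of states that contains every state majorizing one of its members.  Upper bounds on the rank, on spectral tails, or on a R\'enyi or von Neumann entropy all define such classes.  When one unknown input lies in $\mathcal C$ and the other is arbitrary, the two theorems give the minimax error as
\[
\Theta\Bigl(\sup_{\sigma\in\mathcal C}\Err_n(\sigma)\Bigr),
\]
with constants independent of $\mathcal C$.  The same measurement attains this error for every $\mathcal C$.

\subsection{Flat and power-law spectra}

Let $\mathsf U_{\sigma_0}(\varepsilon)$ be the least number of copies of each of two unknown states that gives error $\varepsilon$ with probability $2/3$, for all $\rho$ and all $\sigma\succ\sigma_0$.  Define $\mathsf U(q,\varepsilon)$ in the same way for all pairs, in all dimensions, with $\min\{\rank\rho,\rank\sigma\}\le q$.

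\begin{corollary}[The smaller rank]\label{cor:rank}
There is a universal $\varepsilon_0>0$ such that, for all $r,s\ge1$ and $0<\varepsilon\le\varepsilon_0$, with $q=\min\{r,s\}$ and $\ell_q=\log(e^2q)$, both $\mathsf S(r,s,\varepsilon)$ and $\mathsf U(q,\varepsilon)$ are
\begin{equation}\label{eq:rank-rate}
\Theta\!\left(\frac{q^2}{(\varepsilon\ell_q)^2+(\varepsilon\ell_q)^4}\right).
\end{equation}
The upper bound still holds if one input only satisfies $\sum_{i>q}\lambda_i\le c\varepsilon^2$, for a universal $c>0$.
\end{corollary}

For large $q$, the lower bound in \eqref{eq:rank-rate} is due to Wang~\cite{WangFramework}; we obtain it again from Theorem~\ref{thm:lower}.  The upper bound addresses three questions in the discussion section of~\cite{LJ}.  Every rank-$r$ reference admits $O_\varepsilon(r^2/\log^4r)$ copies at fixed accuracy.  The estimator adapts to approximate rank.  The quadratic dependence on the smaller rank persists for two unknown states, as asked by Lowe and Tan~\cite{LT}.

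By Corollary~\ref{cor:rank}, a classical description of the reference saves only a constant factor in the worst case over a given rank.  For decaying spectra it saves much more.

\begin{corollary}[Power-law spectra]\label{cor:power}
Fix $\alpha>1$, and let $\sigma_0$ on $\C^d$ have eigenvalues proportional to $i^{-\alpha}$.  For $0<\varepsilon\le\varepsilon_\alpha$ and $d\ge C_\alpha\varepsilon^{-2/(\alpha-1)}$,
\[
\mathsf U_{\sigma_0}(\varepsilon)=\Theta_\alpha\!\left(\frac{\varepsilon^{-2-4/(\alpha-1)}}{\log^{2+2/\alpha}(1/\varepsilon)}\right).
\]
\end{corollary}

For a known reference with this spectrum and $1<\alpha\le2$, the complexity is $\varepsilon^{-4/(\alpha-1)}$ up to logarithms~\cite{LJ}.  Knowing only that $\sigma\succ\sigma_0$ therefore raises the accuracy exponent by exactly two.  At $\alpha=2$ the complexity becomes $\Theta(\varepsilon^{-6}/\log^3(1/\varepsilon))$.

\subsection{Methods and related work}

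\paragraph{Earlier upper bounds.}
For two unknown states, Utsumi--Nakata--Wang--Takagi proved the bound $O(q^2\log^2(1/\varepsilon)/\varepsilon^4)$ in terms of the smaller rank~\cite{UNWT}.  Lowe--Tan proved $O(r_{\max}^2/\varepsilon^2)$ in terms of the larger rank~\cite{LT}.  Liu--Wang obtain $O(1/\varepsilon^2)$ when one of the states is pure, without being told which~\cite{LW}.  The known-reference upper bound in \eqref{eq:LJ} extends a result of Wang~\cite{WangReference}.  The rate \eqref{eq:rank-rate} has been attained for spectrum estimation by Bakshi--Singh--Tan~\cite{BST}, and for trace distance by Chen--Gao--Wang when both ranks are at most $q$~\cite{CGWtrace}.  Patel determined the query complexity of trace distance, up to logarithms, when one input has a supplied bound on its approximate rank~\cite{Patel}.

\paragraph{Our upper bound.}
The fidelity is the integral over $\zeta>0$ of the number of singular values of $\sqrt\rho\sqrt\sigma$ that exceed $\zeta$.  We replace this number by a smoothed eigenvalue count of a $2d\times2d$ matrix that is affine in $(\rho,\sigma)$.  The matrix regularizes the two states at different scales, and this allows the spectrum of one state alone to control the error.  Inertia identities bound the bias, and resolvent estimates bound the variance.  Two preliminary measurements learn the scales.

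Several ingredients come from earlier work.  Gaining a logarithm by unbiased estimation of an approximating polynomial is a classical method~\cite{CL,JVHW,WY}, and our smoothing function is a damped Jackson kernel.  The observables are the quantum $U$-statistics of Gu\c t\u a and Butucea~\cite{GB}.  Their variances are bounded through derivatives in~\cite{CGWentropy,BST,CGWtrace}, and Lemma~\ref{lem:ginibre} is a Gaussian form of the cycle-moment bound of~\cite{CGWentropy} (see~\cite[Lemma~4.2]{CGWtrace}).  Patel~\cite{Patel} also integrates over scales and subtracts the value obtained by deleting one input, in his case for log-determinants associated with the trace distance.

\paragraph{Lower bounds.}
Nearly quadratic lower bounds were proved by Fanizza--O'Donnell--Wadhwa~\cite{FOW}, Lee--Jo~\cite{LJ}, and Wang~\cite{WangFramework}, all through moment matching.  We use the scalar moment-matched measures of~\cite{LJ}, but we need hard states that respect a prescribed spectrum.  We show that a flat block of dimension proportional to $\kappa$ hides one additional eigenvalue.  This is a second-moment calculation for a random rank-one perturbation of the maximally mixed state, an ensemble that also appears in~\cite{WangMin}.  Data processing then lets the same block hide many eigenvalues, one at a time.

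\paragraph{Organization.}
Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.  Section~\ref{sec:lower} derives Theorem~\ref{thm:lower} and the corollaries from a pair of priors, which is constructed in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural.  The symbols $\lesssim$ and $\asymp$ hide universal constants, except that constants may depend on $\alpha$ for power-law spectra.  We write $\norm X$, $\norm X_F$ and $\norm X_1$ for the operator, Frobenius and nuclear norms.  A scalar in a matrix expression denotes that multiple of the identity.  A Ginibre matrix has independent standard complex Gaussian entries.

For Hermitian $X$, let $\pos X$ be the number of positive eigenvalues.  This number is monotone in $X$, invariant under congruence, and not increased by compression to a subspace.  A perturbation of rank $j$ changes it by at most $j$.  If a diagonal block of $X$ is invertible, then $\pos X$ is the sum of the values for that block and for its Schur complement~\cite{HJ}.

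\subsection{The rate function}

For fixed $n$ and $\sigma$, and $b>0$, put
\[
g(b)=g_\sigma(b)=\sum_i\min\{n\lambda_i,b\},
\qquad N(b)=\frac{g(b)}b,
\qquad \theta=\frac{\kappa}{\log^2(e^2\kappa)}.
\]
The function $g$ is nondecreasing, $N$ is nonincreasing, $N(1)\ge1$, and $N(\sqrt n)\le\sqrt n$.  Hence $N(\kappa)=\kappa$ has a unique solution, which lies in $[1,\sqrt n]$, and $\Err_n(\sigma)^2=g(\theta)/n$.  The matrix $n\sigma$ has at most $N(b)$ eigenvalues above $b$, and its remaining eigenvalues sum to at most $g(b)$.

\begin{lemma}[Properties of the rate]\label{lem:rate}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\kappa\le N(\theta)\le\kappa\log^2(e^2\kappa)$, and $\kappa/\log(e^2\kappa)\le\sqrt n\,\Err_n(\sigma)\le\kappa$.
\item If $n\le n'$, then $\Err_n(\sigma)\le\sqrt{n'/n}\,\Err_{n'}(\sigma)$.
\item $\sigma\succ\sigma_0$ if and only if $g_\sigma\le g_{\sigma_0}$.  In that case $\Err_n(\sigma)\le\Err_n(\sigma_0)$.
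\end{enumerate}
\end{lemma}

\begin{proof}
Since $\theta\le\kappa$, we have $N(\theta)\ge\kappa$ and $g(\theta)\le\kappa^2$, which gives (a).  The map $\kappa\mapsto\theta$ is increasing on $[1,\infty)$, and $\kappa$ is monotone in the function $g$.  In particular $\theta$ is nondecreasing in $n$, and (b) follows from $\Err_n^2=\sum_i\min\{\lambda_i,\theta/n\}$.  The equivalence in (c) is the standard description of majorization by the sums $\sum_i(\lambda_i-t)_+$.  The last assertion again follows from monotonicity.
\end{proof}

\subsection{Poissonized copies and Gaussian perturbations}

For a square matrix $X$, put
\[
\omega(X)=e^{-\tr X}\bigoplus_{\ell\ge0}\frac{X^{\otimes\ell}}{\ell!}.
\]
When $X\succeq0$, this state consists of a Poisson number of copies of $X/\tr X$, with mean $\tr X$.  Concatenating the systems of two such states and permuting them uniformly at random is a channel, and it maps
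\begin{equation}\label{eq:merge}
\omega(X)\otimes\omega(X')\longmapsto\omega(X\oplus X').
\end{equation}
From now on, $W_1,W_2$ are independent $d\times d$ Ginibre matrices and $W=\diag(W_1,W_2)$.

\begin{lemma}[Estimating an entire function]\label{lem:wick}
Let $f$ be an entire function of exponential type on pairs of $d\times d$ matrices, real on Hermitian pairs, and fix $n$.  There is a measurement of $\omega(R)\otimes\omega(S)$ whose outcome $\hat f$ satisfies, for all $R,S\succeq0$ of trace $n$,
\[
\E\abs{\hat f-f(R,S)}^2\le1+\E\abs{f(R+\sqrt R\,W_1,S+\sqrt S\,W_2)-f(R,S)}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:merge}, we may measure $\omega(X)$ with $X=R\oplus S$.  Regard $f$ as a function of a $2d\times2d$ matrix that depends only on its diagonal blocks.

Suppose first that $f(X)=\sum_p\tr(K_pX^{\otimes p})$ is a polynomial.  We may take each $K_p$ Hermitian and commuting with tensor permutations.  Measure the observable obtained by summing $K_p$ over all ordered $p$-tuples of distinct systems and over $p$.  Its mean in $\omega(X)$ is $f(X)$.  Put
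\[
F_j=\sum_{p\ge j}\frac{p!}{(p-j)!}\tr_{j+1,\ldots,p}\bigl(K_p(I\otimes X^{\otimes(p-j)})\bigr),
\qquad\text{so that}\qquad
f(X+Y)=\sum_j\frac{\tr(F_jY^{\otimes j})}{j!}.
\]
A $p$-tuple and a $p'$-tuple can share $j$ systems in $\binom pj\binom{p'}jj!$ patterns.  Expanding the square of the observable therefore gives
\[
\E\hat f^2=\sum_{j\ge0}\frac{\tr(F_j^2X^{\otimes j})}{j!}.
\]
For a $2d\times2d$ Ginibre matrix $W'$, the variables $\tr(F_j(\sqrt XW')^{\otimes j})$ are orthogonal.  By Wick's formula, their second moments are $j!\tr(F_j^2X^{\otimes j})$.  Hence $\operatorname{Var}\hat f=\E|f(X+\sqrt XW')-f(X)|^2$, which is the claim without the term $1$.

For general $f$, Cauchy's estimates bound the homogeneous part of degree $p$ by $c_f(c_f\norm X)^p/p!$ for some constant $c_f$.  Its Taylor polynomials thus converge at $X$, and in $L^2$ at $X+\sqrt XW'$, uniformly over $X\succeq0$ of trace $2n$.  Use a Taylor polynomial of sufficiently high degree.
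\end{proof}

\begin{lemma}[Gaussian trace moments]\label{lem:ginibre}
For every $2d\times2d$ matrix $T$ and every $j\ge1$,
\[
\E\abs{\tr(TW)^j}^2\le j\prod_{i=0}^{j-1}\bigl(\norm T_F^2+i\norm T^2\bigr).
\]
\end{lemma}

\begin{proof}
The variable $\tr(TW)^j$ is the conditional expectation of $\tr(TW')^j$ given the diagonal blocks of a full Ginibre matrix $W'$.  It suffices to treat $W'$, and by unitary invariance we may then take $T$ diagonal and nonnegative.  Let $\varsigma$ be the cycle $(1\,2\cdots j)$.  Wick's formula gives
\[
\E\abs{\tr(TW')^j}^2=\sum_{\pi\in S_j}\ \prod_{\text{cycles $o$ of }\pi^{-1}\varsigma\pi\varsigma^{-1}}\tr T^{2|o|}.
\]
The centralizer of $\varsigma$ has order $j$, so each permutation occurs at most $j$ times as $\pi^{-1}\varsigma\pi\varsigma^{-1}$.  With $a=\norm T_F^2$ and $b=\norm T^2$, we have $\tr T^{2|o|}\le ab^{|o|-1}$.  Finally, $\sum_{\pi\in S_j}a^{\mathrm{cyc}(\pi)}b^{j-\mathrm{cyc}(\pi)}=\prod_{i<j}(a+ib)$.
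\end{proof}

\section{Upper bounds from a smoothed eigenvalue count}\label{sec:upper}

We first build an estimator with error $O(\Err_n(\sigma))$ from two numerical parameters.  We then learn these parameters from copies of $\sigma$, and finally repeat the procedure with the two states exchanged.

\subsection{The smoothed functional}

For real $m\ge1$, define an entire function $P$ of exponential type by
\[
P(0)=0,\qquad P'(y)=m^2e^{-my}\left(\frac{\sin(m\sqrt y)}{m\sqrt y}\right)^4 .
\]
For $y\ge0$ we have $0\le P'(y)\le m^2\min\{1,(m^2y)^{-2}\}$, and $P'(y)\gtrsim m^2$ on $[0,m^{-2}]$.  Let $Z=\int_0^\infty P'(y)y^{-1/2}\,dy$, and let $\varpi(y)=P'(y)y^{-1/2}/Z$ be the associated probability density.  Then
\begin{equation}\label{eq:P-real}
P(y)\asymp\min\{1,m^2y\},\qquad Z\asymp m,\qquad
\varpi(y)\lesssim\frac m{\sqrt y},\qquad
\int_0^\infty m^2y\,\varpi(y)\,dy\lesssim1 .
\end{equation}
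For $t\ge1$, let $\Gamma_t$ be the positively oriented boundary of $\{|y|<t\}\cup\{\abs{\arg y}<\pi/4\}$.  Since $|P'(y)|\le m^2\exp(4m|y|^{1/2}-m\re y)$, there is a universal $C_0\ge1$ with
\begin{equation}\label{eq:P-complex}
\int_{\Gamma_t}|y|\,|P'(y)|\,|dy|\le e^{C_0mt}\qquad(m,t\ge1).
\end{equation}

Put $A=784e^{2C_0}$ and assume $n\ge A$.  Given parameters $1\le\hka\le\sqrt n$ and $\hk\ge\hka$, set
\begin{equation}\label{eq:params}
m=1+\frac{\log\hka}{4C_0},\quad
v=A\hka,\quad
u=A\min\{\hk,\sqrt n\},\quad
\eta_0=\sqrt{\frac{vn}{\hk}},\quad
B=\frac{\sqrt{vn\hk}}m .
\end{equation}
Note that $m\le\hka$ and $v\le u$.  For $d\times d$ matrices $R,S$ and $\eta\ge0$, put $\gamma=\eta^2/(uv)$ and
\[
H_\eta(R,S)=\begin{pmatrix}R/u+\gamma&\gamma\\ S/v&S/v\end{pmatrix}.
\]
The function that we estimate is
\begin{equation}\label{eq:Q}
Q(R,S)=\frac1Z\int_{\eta_0}^{n^2}\bigl(\tr P(H_\eta(R,S))-\tr P(H_\eta(R,0))\bigr)\,d\eta .
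\end{equation}
It is entire and of exponential type.  If $R,S\succeq0$, taking Schur complements shows that $H_\eta(R,S)$ has the same characteristic polynomial as
\begin{equation}\label{eq:H-sym}
\begin{pmatrix}R/u+\gamma&\sqrt{\gamma S/v}\\ \sqrt{\gamma S/v}&S/v\end{pmatrix}\succeq0 .
\end{equation}
So $Q$ is real on positive semidefinite pairs, and by analyticity on all Hermitian pairs.

Call $(\hka,\hk)$ \emph{admissible} for $\sigma$ if, in addition, $\kappa\le\hka\lesssim\kappa$ and $\hk\asymp N(\theta)$.  The implied constants are the universal ones produced in Lemma~\ref{lem:pilot}.  For admissible parameters, Lemma~\ref{lem:rate}(a) gives
\begin{equation}\label{eq:admissible}
\frac v{m^2}\asymp\theta,\qquad
\frac uv\le\frac{\hk}{\hka}\lesssim m^2,\qquad
\frac{\hka\sqrt n}m\le B\asymp\sqrt{n\,g(\theta)}=n\,\Err_n(\sigma).
\end{equation}

\subsection{The bias}

\begin{proposition}[Bias]\label{prop:bias}
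If the parameters are admissible for $\sigma$, then $\abs{Q(n\rho,n\sigma)-n\Fid(\rho,\sigma)}\lesssim B$ for every state $\rho$.
\end{proposition}

\begin{proof}
Write $R=n\rho$ and $S=n\sigma$.  Let $s_1\ge\cdots\ge s_d$ be the singular values of $\sqrt R\sqrt S$, and put $F=\sum_is_i=n\Fid(\rho,\sigma)\le n$.

Fix $y>0$ and put $a=yu$, $b=yv$, $x=m^2y$.  Excluding finitely many $y$, we assume that $R-a$ and $S-b$ are invertible.  For $\zeta>0$, define
\[
M_S(\zeta)=\begin{pmatrix}R-a&\zeta\\ \zeta&S-b\end{pmatrix},
\qquad
\Delta(\zeta)=\pos M_S(\zeta)-\pos M_0(\zeta)\ge0 .
\]
Subtract $y$ from the matrix \eqref{eq:H-sym}.  Its lower diagonal block becomes $(S-b)/v$, with Schur complement $(R-a-y\eta^2(S-b)^{-1})/u$.  Hence $H_\eta(R,S)$ has exactly $\pos M_S(\sqrt y\,\eta)$ eigenvalues above $y$.  Since $P(\lambda)=\int_0^\lambda P'(y)\,dy$, we obtain
\begin{equation}\label{eq:Q-average}
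Q(R,S)=\int_0^\infty\varpi(y)\,\mathcal I(y)\,dy,
\qquad
\mathcal I(y)=\int_{\sqrt y\,\eta_0}^{\sqrt y\,n^2}\Delta(\zeta)\,d\zeta .
\end{equation}
We compare $\mathcal I(y)$ with $F$.  We have $u/v\le\sqrt n/\hka$ and $g(\theta)\le\kappa^2\le\hka\sqrt n$, so $\sqrt{u/v}\,g(\theta)\le\sqrt{n\,g(\theta)}\lesssim B$.  Also $\sqrt{ab}=\sqrt{u/v}\,b$ and $b\asymp x\theta$.  Therefore
\begin{equation}\label{eq:ab}
\sqrt{ab}\,\bigl(N(b)+N(\theta)\bigr)\lesssim(1+x)\sqrt{u/v}\,g(\theta)\lesssim(1+x)B .
\end{equation}

\paragraph{An inertia identity.}
Put
\[
G=\diag(\sqrt R,\sqrt S),\quad
Y=\begin{pmatrix}0&\sqrt R\sqrt S\\ \sqrt S\sqrt R&0\end{pmatrix},\quad
E=\diag(bR,aS),\quad
\Lambda=\begin{pmatrix}-a&\zeta\\ \zeta&-b\end{pmatrix}.
\]
The eigenvalues of $Y$ are $\pm s_i$.  Let $\zeta^2>ab$.  Then $\pos\Lambda=d$ and $G\Lambda^{-1}G=(E+\zeta Y)/(\zeta^2-ab)$.  The two Schur complements of $\bigl(\begin{smallmatrix}\Lambda&G\\G&-I\end{smallmatrix}\bigr)$ give $\pos(\Lambda+G^2)=d+\pos(-I-G\Lambda^{-1}G)$.  Multiply the last matrix by $(\zeta^2-ab)/\zeta$ and conjugate it by $\diag(I,-I)$.  This yields
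\begin{equation}\label{eq:inertia}
\pos M_S(\zeta)=d+\pos\left(Y-\zeta+\frac{ab-E}\zeta\right)\qquad(\zeta^2>ab).
\end{equation}
The same identity with $S=0$ gives $\pos M_0(\zeta)=d$.  Replacing $a$ and $b$ by zero increases $M_S(\zeta)$, and the identity remains valid in that case.  Consequently,
\begin{equation}\label{eq:sandwich}
\pos(Y-\zeta-E/\zeta)\le\Delta(\zeta)\le\#\{i:s_i>\zeta\}\qquad(\zeta^2>ab).
\end{equation}

\paragraph{Upper estimate.}
By \eqref{eq:sandwich}, the range $\zeta>\sqrt{ab}$ contributes at most $F$ to $\mathcal I(y)$.  For smaller $\zeta$, let $S'$ be the part of $S$ with eigenvalues at most $b/2$.  Replacing $S$ by $S'$ changes $\Delta$ by at most $\rank(S-S')\le2N(b)$.

Put $V=(I-S'/b)^{1/2}$.  Because $S'-b$ is negative definite, a Schur complement and a congruence give
\[
\pos M_{S'}(\zeta)=\pos\bigl(\zeta^2-bV(a-R)V\bigr),\qquad
\pos M_0(\zeta)=\pos\bigl(\zeta^2-b(a-R)\bigr).
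\]
Let $\mu_i\le a$ be the eigenvalues of $a-R$.  By Ostrowski's theorem~\cite[Theorem~4.5.9]{HJ}, those of $V(a-R)V$ are $\vartheta_i\mu_i$ with $\vartheta_i\in[1/2,1]$.  Comparing determinants gives $\prod_i\vartheta_i=\det(I-S'/b)$.  Since $1-\sqrt\vartheta\le-\frac12\log\vartheta$,
\[
\int_0^\infty\bigl(\pos M_{S'}-\pos M_0\bigr)\,d\zeta
=\sum_{\mu_i>0}\sqrt{b\mu_i}\,(1-\sqrt{\vartheta_i})
\le-\frac{\sqrt{ab}}2\log\det\Bigl(I-\frac{S'}b\Bigr)
\le\sqrt{ab}\,\frac{\tr S'}b .
\]
As $\tr S'\le bN(b)$, \eqref{eq:ab} gives
\begin{equation}\label{eq:I-upper}
\mathcal I(y)-F\le3\sqrt{ab}\,N(b)\lesssim(1+x)B .
\end{equation}

\paragraph{Lower estimate.}
Assume $y\ge n^{-2}$, and put $\zeta_0=\sqrt y\,\eta_0+\sqrt{ab}$.  By \eqref{eq:sandwich}, $\Delta$ vanishes beyond $\max\{n,\sqrt{ab}\}$.  Hence $\mathcal I(y)\ge\int_{\zeta_0}^\infty\Delta(\zeta)\,d\zeta$.

Let $k\le N(\theta)$ be the number of eigenvalues of $S$ above $\theta$.  The other eigenvalues sum to at most $g(\theta)$.  Removing them leaves a matrix of rank at most $k$, so H\"older's inequality gives
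\begin{equation}\label{eq:tail}
\sum_{i>k}s_i\le\sqrt{n\,g(\theta)}\lesssim B .
\end{equation}
Split $E=E_1+E_2$, where $E_2=\diag(0,aS'')$ and $S''$ is the part of $S$ with eigenvalues above $\hka$.  Since $N(\hka)\le\hka\le\sqrt n$,
\[
\rank E_2\le\hka,\qquad\tr E_2\le an,\qquad\tr E_1\le bn+a\hka^2\le2bn .
\]
Put $\zeta_1=\sqrt{an/\hka}$.  Let $X$ be the compression of $Y-E_1/\zeta_0-E_2/\zeta_1$ to the span of $k$ orthonormal eigenvectors of $Y$ with eigenvalues $s_1,\ldots,s_k$.  For $\zeta\ge\zeta_0$, \eqref{eq:sandwich} implies
\[
\Delta(\zeta)\ge\pos(X-\zeta)-\hka\,\mathbf 1[\zeta<\zeta_1].
\]
Here we handled $E_2$ by monotonicity when $\zeta\ge\zeta_1$, and by its rank otherwise.  Since $\int_{\zeta_0}^\infty\pos(X-\zeta)\,d\zeta\ge\tr X-k\zeta_0$,
\[
\mathcal I(y)\ge\sum_{i\le k}s_i-k\sqrt{ab}-k\sqrt y\,\eta_0-\frac{2bn}{\sqrt y\,\eta_0}-2\sqrt{an\hka}.
\]
Using $k\lesssim\hk$ and $u\hka\le v\hk$, each of the last three terms is $O\bigl((yvn\hk)^{1/2}\bigr)=O(\sqrt x\,B)$.  With \eqref{eq:ab} and \eqref{eq:tail}, this proves $F-\mathcal I(y)\lesssim(1+x)B$.

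\paragraph{Averaging.}
For $y<n^{-2}$, use $F-\mathcal I(y)\le n$.  By \eqref{eq:P-real}, this range has $\varpi$-probability $O(m/n)$, and $x$ has bounded mean under $\varpi$.  Substituting these bounds and \eqref{eq:I-upper} into \eqref{eq:Q-average} gives $|Q(R,S)-F|\lesssim B+m\lesssim B$.
\end{proof}

\subsection{The variance}

The next two lemmas use the definitions \eqref{eq:params} but do not require admissibility.  They assume that
\begin{equation}\label{eq:hyp}
R,S\succeq0,\quad \tr R,\tr S\le n,\quad
\sum_i\min\{1,\lambda_i(S)/\hka\}\le\hka,\quad
\text{and either $\eta\ge\eta_0$ or $R=0$.}
\end{equation}
Let $\Sigma=\{z:|z|\ge1,\ \abs{\arg z}\le3\pi/8\}$.  Every $y\in\Gamma_t$ equals $-z^2$ for a unique $z\in\Sigma$, and then $|z|^2\ge t$.  With $G=\diag(\sqrt R,\sqrt S)$, define
\[
U=\begin{pmatrix}u&0\\0&v\end{pmatrix},\quad
J=\begin{pmatrix}0&-I\\I&0\end{pmatrix},\quad
L=\frac{G^2}z+zU+\eta J,\quad
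T=T_\eta(z)=\frac1zU^{1/2}L^{-1}GU^{-1/2}.
\]

\begin{lemma}[Resolvent bounds]\label{lem:resolvent}
Under \eqref{eq:hyp}, for every $z\in\Sigma$ the matrix $L$ is invertible, and
\[
\norm T^2\le\frac9{A\hka|z|^2},\qquad
\norm T_F^2\le\frac{196}{A|z|^2},\qquad
\eta\norm{L^{-1}G}_F\lesssim|z|\sqrt n .
\]
\end{lemma}

\begin{proof}
Put $D=G^2/|z|+|z|U=\diag(D_1,D_2)$.  Then $L=D^{1/2}(\mathcal B+\mathcal A)D^{1/2}$, where $\mathcal A=\eta D^{-1/2}JD^{-1/2}$ is skew-Hermitian, $\norm{\mathcal B}\le1$, and the Hermitian part of $\mathcal B$ is $\cos(\arg z)\ge1/3$.  Hence $\norm{(\mathcal B+\mathcal A)^{-1}}\le3$.  The inequalities $U\preceq D/|z|$ and $G^2\preceq|z|D$ now give the first bound, and also $\norm{GL^{-1}G}\le3|z|$.

For the second bound, write
\[
(\mathcal B+\mathcal A)^{-1}=\bigl(I+(\mathcal B+\mathcal A)^{-1}(I-\mathcal B)\bigr)(I+\mathcal A)^{-1}.
\]
The first factor has norm at most $7$.  The second factor $X$ satisfies $X^*X=(X+X^*)/2$.  Therefore
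\begin{align*}
\norm T_F^2&\le\frac{49}{|z|^3}\re\tr\bigl(U^{-1}G^2(D+\eta J)^{-1}\bigr)\\
&=\frac{49}{|z|^3}\left(\frac{\tr R(D_1+\eta^2D_2^{-1})^{-1}}u+\frac{\tr S(D_2+\eta^2D_1^{-1})^{-1}}v\right).
\end{align*}
The second fraction in parentheses is at most $\tr(SD_2^{-1})/v\le|z|\hka/v=|z|/A$.  We claim that the first is at most $3|z|/A$.

This is clear if $R=0$.  If $u=A\sqrt n$, the fraction is at most $n/u^2=A^{-2}$.  In the remaining case, $u=A\hk$ and $\eta\ge\eta_0$.  Let $\Pi$ project onto the eigenvalues of $S$ above $v$, so that $\rank\Pi\le\hka$.  Then $\eta^2D_2^{-1}\succeq\beta(I-\Pi)$ with $\beta=\eta^2/(2|z|v)$.  The matrix
\[
\sqrt R\,(D_1+\beta(I-\Pi))^{-1}\sqrt R-\sqrt R\,(D_1+\beta)^{-1}\sqrt R
\]
is positive semidefinite, has rank at most $\hka$, and has norm at most $|z|$.  Hence
\[
\tr R(D_1+\eta^2D_2^{-1})^{-1}\le|z|\hka+n/\beta\le3|z|\hk .
\]
This proves the claim and the second bound.

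The third bound follows from
\[
\eta JL^{-1}G=G-z^{-1}G(GL^{-1}G)-z^2U^{1/2}TU^{1/2},
\]
together with $\norm G_F\le\sqrt{2n}$, $u\le A\sqrt n$, and the bounds already proved.
\end{proof}

Let $f_\eta^{(j)}$ be the coefficient of $\xi^j$ in $\tr P\bigl(H_\eta(R+\xi\sqrt R\,W_1,S+\xi\sqrt S\,W_2)\bigr)$.  It is a polynomial in the entries of $W$.  Put $\tau_\eta=\sup_{z\in\Sigma}\norm{T_\eta(z)}_F$.

\begin{lemma}[Taylor terms]\label{lem:taylor}
Under \eqref{eq:hyp}, for all $j\ge1$ and $t\ge1$,
\begin{equation}\label{eq:contour}
f^{(j)}_\eta=\frac{(-1)^j}{2\pi ij}\int_{\Gamma_t}P'(y)\tr\bigl(T_\eta(z)W\bigr)^j\,dy,\qquad y=-z^2 .
\end{equation}
Moreover, $\|f^{(1)}_\eta\|_{L^2}\le e^{C_0m}\tau_\eta$ and $\sum_{j\ge2}\|f^{(j)}_\eta\|_{L^2}\lesssim e^{C_0m}\tau_\eta^2$.
\end{lemma}

\begin{proof}
For arbitrary matrices $R,S$, subtracting the second block column from the first gives
\begin{align*}
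\det(H_\eta(R,S)+z^2)&=\det\bigl((R/u+z^2)(S/v+z^2)+\gamma z^2\bigr)\\
&=\Bigl(\frac{z^2}{uv}\Bigr)^d\det\bigl(\diag(R,S)/z+zU+\eta J\bigr).
\end{align*}
Let $H$ and $H'$ be the unperturbed and perturbed matrices.  Since $U$ commutes with $W$,
\[
\frac{\det(H'-y)}{\det(H-y)}=\det(I+\xi z^{-1}L^{-1}GW)=\det(I+\xi TW).
\]
Take a closed contour around the spectrum of $H$, which lies in $[0,\infty)$.  For small $\xi$, the argument principle and integration by parts give
\[
\tr P(H')-\tr P(H)=-\frac1{2\pi i}\oint P'(y)\log\frac{\det(H'-y)}{\det(H-y)}\,dy .
\]
The coefficient of $\xi^j$ in the logarithm is a rational function of $y$.  It is bounded at infinity and has poles only in the spectrum of $H$.  As $P'$ decays exponentially in $\abs{\arg y}\le\pi/4$, the contour for this coefficient can be deformed to $\Gamma_t$.  There the coefficient equals $(-1)^{j-1}\tr(TW)^j/j$, which proves \eqref{eq:contour}.

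For $j=1$, take $t=1$ and use \eqref{eq:P-complex}.  For $j\ge2$, take $t=1+j/\hka$.  On $\Gamma_t$, Lemma~\ref{lem:resolvent} gives
\[
\norm T_F^2+j\norm T^2\le\frac{196}A=(2e^{C_0})^{-2}.
\]
The first two factors of the product in Lemma~\ref{lem:ginibre} multiply to at most $2\tau_\eta^4$.  Also $e^{C_0mt}\le e^{C_0m}e^{C_0j}$, because $m\le\hka$.  Thus
\[
\|f^{(j)}_\eta\|_{L^2}\le e^{C_0m}e^{C_0j}(2e^{C_0})^{-(j-2)}\tau_\eta^2\lesssim2^{-j}e^{C_0m}\tau_\eta^2 .\qedhere
\]
\end{proof}

\begin{proposition}[Variance]\label{prop:variance}
If the parameters are admissible for $\sigma$, then for $R=n\rho$ and $S=n\sigma$,
\[
\bigl\|Q(R+\sqrt R\,W_1,S+\sqrt S\,W_2)-Q(R,S)\bigr\|_{L^2}\lesssim B .
\]
\end{proposition}

\begin{proof}
Both $(R,S)$ and $(R,0)$ satisfy \eqref{eq:hyp} for $\eta\ge\eta_0$, so the following argument applies to each of the two terms in \eqref{eq:Q}.

\paragraph{Terms of degree at least two.}
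Lemma~\ref{lem:resolvent} and \eqref{eq:admissible} give $\tau_\eta^2\lesssim(u/v)\,n/\eta^2\lesssim m^2n/\eta^2$ and $\eta_0\gtrsim\sqrt n/m$.  By Lemma~\ref{lem:taylor},
\begin{equation}\label{eq:higher}
\int_{\eta_0}^{n^2}\sum_{j\ge2}\|f_\eta^{(j)}\|_{L^2}\,d\eta\lesssim e^{C_0m}m^3\sqrt n .
\end{equation}

\paragraph{The linear term.}
Here we integrate over $\eta$ before taking norms, to avoid a factor $\log n$.  Write $[X]$ for the block-diagonal part of $X$.  Then $\tr(TW)=\tr([z^{-1}L^{-1}G]W)$ and $\norm{\tr([X]W)}_{L^2}=\norm{[X]}_F$.  We claim that
\begin{equation}\label{eq:linear}
\norm{\int_{\eta_0}^{n^2}[z^{-1}L^{-1}G]\,d\eta}_F\lesssim|z|\,m\sqrt n\qquad(z\in\Sigma).
\end{equation}
Put $\eta_1=\sqrt{un}\in[\eta_0,n^2]$.  By Lemma~\ref{lem:resolvent}, the range $\eta\le\eta_1$ contributes $O(\sqrt n\log(\eta_1/\eta_0))$.  This is $O(m\sqrt n)$, since $\eta_1^2/\eta_0^2=u\hk/v\lesssim m^4\hka$.

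For $\eta\ge\eta_1$, compare $L$ with $L_0=G^2/z+\eta J$.  The matrix $\mathcal K=GJG$ is skew-Hermitian, so $\norm{(z\eta-\mathcal K)^{-1}}\le3/(|z|\eta)$.  We have $\det L_0=\det(\eta J)\det(I-\mathcal K/(z\eta))\ne0$, and direct multiplication gives
\[
L_0^{-1}G=-zJG(z\eta-\mathcal K)^{-1},\qquad
L_0^{-1}=(I-L_0^{-1}G^2/z)(\eta J)^{-1}.
\]
In particular, $\norm{L_0^{-1}}\le1/\eta+3n/\eta^2$.  Since $z^{-1}(L^{-1}-L_0^{-1})G=-L_0^{-1}UL^{-1}G$, replacing $L$ by $L_0$ changes the integral in Frobenius norm by at most a constant times
\[
\int_{\eta_1}^\infty\Bigl(\frac1\eta+\frac n{\eta^2}\Bigr)\frac{u|z|\sqrt n}\eta\,d\eta
\le|z|(\sqrt u+\sqrt n)\lesssim|z|\sqrt n .
\]
The matrices $JG$ and $\mathcal K$ have zero diagonal blocks.  Hence
\[
[z^{-1}L_0^{-1}G]=-JG\,\mathcal K(z^2\eta^2-\mathcal K^2)^{-1}.
\]
For an eigenvalue $is$ of $\mathcal K$ we have $|z^2\eta^2+s^2|\ge(\eta^2+s^2)/3$.  So the integral of $\mathcal K(z^2\eta^2-\mathcal K^2)^{-1}$ over $[\eta_1,n^2]$ has operator norm at most $3\pi/2$.  As $\norm{JG}_F\le\sqrt{2n}$, this proves \eqref{eq:linear}.

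By \eqref{eq:contour} with $t=1$, \eqref{eq:linear} and \eqref{eq:P-complex}, the $L^2$ norm of $\int_{\eta_0}^{n^2}f^{(1)}_\eta\,d\eta$ is $O(e^{C_0m}m\sqrt n)$.  Add \eqref{eq:higher} and divide by $Z\asymp m$.  Since $e^{C_0m}\asymp\hka^{1/4}$, the total is at most a constant times
\[
\hka^{1/4}m^2\sqrt n\lesssim\frac{\hka\sqrt n}m\le B .\qedhere
\]
\end{proof}

\subsection{Learning the parameters}

\begin{lemma}[Preliminary measurements]\label{lem:pilot}
From two independent copies of $\omega(n\sigma)$, one can compute parameters $(\hka,\hk)$ that are admissible for $\sigma$ with probability at least $0.97$.
\end{lemma}

\begin{proof}
Apply weak Schur sampling to the first copy, and let $h$ be the number of rows of the Young diagram.  Consider a Poisson process on $[0,1]$ in which the letter $i$ arrives at rate $n\lambda_i$.  By the RSK description of weak Schur sampling~\cite{OW}, $h$ has the law of the length of the longest strictly decreasing subsequence of the resulting word.

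At most $\kappa$ letters have rate above $\kappa$, and the others have total rate at most $\kappa^2$.  The expected number of strictly decreasing subsequences of length $j$ in these other letters is at most $\kappa^{2j}/(j!)^2\le(e\kappa/j)^{2j}$.  Taking $j=\lceil6\kappa\rceil$ shows that $h\le7\kappa$ with probability at least $0.99$.

Conversely, the weights $\min\{n\lambda_i,\kappa\}$ sum to $\kappa^2$.  Greedy grouping therefore gives $p=\lfloor\kappa/2\rfloor$ disjoint intervals of letters, each of total rate at least $\kappa$.  Divide $[0,1]$ into $p$ equal parts, and match them with these intervals in decreasing order.  Independently, each part contains a letter from its interval with probability at least $1-e^{-2}$.  Thus $h\ge p/2$ with probability at least $0.99$ once $\kappa$ exceeds a universal constant.  For a large universal $C_1$, the number
\[
\hka=\min\{\sqrt n,\ C_1\max\{h,1\}\}
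\]
consequently satisfies $\kappa\le\hka\le7C_1\kappa$ with probability at least $0.98$.

Condition on this event.  The value $\hka$ determines $m$ and $v$.  On the second copy, apply Lemma~\ref{lem:wick} to $\tr P(S/v)=\tr P(H_0(0,S))$, which depends only on $S=n\sigma$.  Lemmas~\ref{lem:resolvent} and~\ref{lem:taylor}, used with $R=0$, $\eta=0$ and $u=v$, bound the root-mean-square error by $O(e^{C_0m})=O(\hka)$.  Let $\hk$ be the larger of $\hka$ and the outcome.  By Chebyshev's inequality and \eqref{eq:P-real}, with probability at least $0.99$,
\[
\hk\asymp\hka+\tr P(S/v)\asymp\hka+N(v/m^2)\asymp N(\theta).
\]
The last step uses $v/m^2\asymp\theta$ and $N(\theta)\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose $n'$ copies of each state are available, and put $n=\lfloor n'/1200\rfloor$.  If $n<A$, return $\widehat F=0$ and $\widehat\delta=1$.  This is valid because $\Err_{n'}\ge1/(2\sqrt{n'})$ by Lemma~\ref{lem:rate}(a).

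Otherwise, choose parameters by Lemma~\ref{lem:pilot}.  Apply Lemma~\ref{lem:wick} to $Q$ on a fresh copy of $\omega(n\rho)\otimes\omega(n\sigma)$, and divide the outcome by $n$ to obtain $\widehat F$.  Set $\widehat\delta=C_2B/n$ for a large universal $C_2$.  By Propositions~\ref{prop:bias} and~\ref{prop:variance}, Chebyshev's inequality, and \eqref{eq:admissible}, with probability at least $0.96$,
\[
\abs{\widehat F-\Fid(\rho,\sigma)}\le\widehat\delta\lesssim\Err_n(\sigma).
\]
Repeat with $\rho$ and $\sigma$ exchanged, and keep the pair with the smaller $\widehat\delta$.  The expected number of copies of each state used is at most $6n$.  By Markov's inequality, the supply runs out with probability at most $0.01$, in which case we return arbitrary values.  The total failure probability is below $1/10$.  Lemma~\ref{lem:rate}(b) replaces $\Err_n$ by $O(\Err_{n'})$.
\end{proof}

\section{Spectral lower bounds and consequences}\label{sec:lower}

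The hard states contain a flat block together with many small random eigenvalues.  The following proposition, proved in Section~\ref{sec:hard}, says that the block conceals the law of those eigenvalues.

\begin{proposition}[Eigenvalues hidden by a flat block]\label{prop:priors}
There are universal constants $C_*\ge1$ and $c_*>0$ with the following property.  For integers $D,K\ge2$, put $w=D/32$ and $\mu=2w/(C_*K^2)$.  There are probability measures $\nu_0,\nu_1$ on $[0,2w]$, both of mean $\mu$, with
\[
\int\sqrt x\,d\nu_1-\int\sqrt x\,d\nu_0\ge c_*\sqrt\mu .
\]
Moreover, let $Y_\iota=V\bigl(wI_{D-1}\oplus\diag(x_1,\ldots,x_k)\bigr)V^*$, where the $x_i$ are independent with law $\nu_\iota$ and $V$ is an independent Haar unitary.  Then, for every $k\ge1$,
\[
\norm{\E\,\omega(Y_0)-\E\,\omega(Y_1)}_1\le k\,4^{-K}.
\]
\end{proposition}

\subsection{Fitting the priors to a spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
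Let $g,N,\kappa,\theta$ refer to $\sigma_0$.  Suppose first that $\kappa$ is below a universal constant, so that $\Err_n(\sigma_0)\lesssim n^{-1/2}$.  Take $\rho_0=\proj0$, and let $\sigma$ be one of the pure states $\ket1$ and $\delta\ket0+\sqrt{1-\delta^2}\ket1$, where $\delta=1/(4\sqrt n)$.  Both majorize $\sigma_0$, their fidelities with $\rho_0$ differ by $\delta$, and their $n$-fold tensor powers have trace distance at most $1/4$.  Helstrom's bound gives the result.

Now let $\kappa$ be large; $o(1)$ refers to $\kappa\to\infty$.  Apply Proposition~\ref{prop:priors} with
\[
D=\lfloor\kappa/4\rfloor,\qquad k=\lfloor N(\theta)/4\rfloor,\qquad K=\lceil\log(e^2\kappa)\rceil .
\]
Then $\mu\le\theta$, $k\mu\asymp g(\theta)$, and $D\le k$.  By Lemma~\ref{lem:rate}(a), $k4^{-K}=o(1)$.  The matrix $Y_\iota$ has dimension $p=D-1+k$, and $p+1\le2k\le\rank\sigma_0$.  Choose a unit vector $e$ orthogonal to $\C^p\subset\C^d$, and set
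\[
\rho_0=I_p/p,\qquad X=2n\proj e\oplus Y_\iota,\qquad\sigma=X/\tr X .
\]
We have $\operatorname{Var}x_i\le2w\mu$ and $\operatorname{Var}\sqrt{x_i}\le\mu$.  Hence, with probability at least $0.99$,
\begin{equation}\label{eq:good}
\Bigl|\sum_ix_i-k\mu\Bigr|\lesssim\kappa^{3/2},\qquad
\Bigl|\sum_i\sqrt{x_i}-k\int\sqrt x\,d\nu_\iota\Bigr|\lesssim\sqrt{k\mu}.
\end{equation}
Since $k\mu\gtrsim\kappa^2/\log^2(e^2\kappa)$, this event implies $\sum_ix_i\le2k\mu\le k\theta$; here we used $\mu\le\kappa/(64K^2)$.

\paragraph{Membership in the class.}
For all $\beta,b>0$, monotonicity of $g$ and $N$ gives $g(b)\ge N(\beta)\min\{\beta,b\}$.  On the event \eqref{eq:good}, the eigenvalues of $n\sigma$ on $\C^p$ therefore contribute to $g_\sigma(b)$ at most
\[
\frac\kappa4\min\{\kappa,b\}+\frac{N(\theta)}4\min\{\theta,b\}\le\frac12\,g(\min\{b,\kappa\}).
\]
The remaining eigenvalue contributes at most $b$.  If $b\le\kappa$, then $g(b)\ge\kappa b\ge2b$, so $g_\sigma(b)\le g(b)$.  If $b>\kappa$ and $g(b)<n$, the largest eigenvalue of $n\sigma_0$ exceeds $b$.  Then $g(b)\ge\kappa^2+b-\kappa\ge b+\kappa^2/2\ge g_\sigma(b)$.  If $g(b)=n$, the inequality is automatic.  By Lemma~\ref{lem:rate}(c), $\sigma\succ\sigma_0$.

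\paragraph{Separation.}
Put $\bar t=2n+(D-1)w+k\mu\in[2n,3n]$.  We compare
\[
\Fid(\rho_0,\sigma)=\frac{(D-1)\sqrt w+\sum_i\sqrt{x_i}}{\sqrt{p\tr X}}
\qquad\text{with}\qquad
F_\iota=\frac{(D-1)\sqrt w+k\int\sqrt x\,d\nu_\iota}{\sqrt{p\bar t}} .
\]
Cauchy--Schwarz gives $F_\iota\lesssim\kappa/\sqrt n$.  On \eqref{eq:good}, we have $\tr X/\bar t=1+O(\kappa^{-1/2})$, because $n\ge\kappa^2$.  Therefore
\[
\abs{\Fid(\rho_0,\sigma)-F_\iota}\lesssim\sqrt{\kappa/n}=o(1)\,\Err_n(\sigma_0),
\qquad
F_1-F_0\gtrsim\sqrt{k\mu/n}\asymp\Err_n(\sigma_0).
\]

\paragraph{Testing.}
Suppose an estimator had error at most $c\,\Err_n(\sigma_0)$ with probability $2/3$ for every $\sigma\succ\sigma_0$, where $c$ is small.  The state $\omega(X)$ contains at least $n$ copies of $\sigma$ with probability $1-o(1)$.  Comparing the estimate with $(F_0+F_1)/2$ would identify $\iota$ with probability at least $0.66-o(1)$.  By \eqref{eq:merge} and Proposition~\ref{prop:priors}, however, the two averages of $\omega(X)$ differ by $o(1)$ in nuclear norm.  This contradicts Helstrom's bound.
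\end{proof}

\subsection{Flat and power-law spectra}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let $\sigma_q$ be maximally mixed on $q$ dimensions of a space of dimension at least two.  Its value of $\kappa$ is $\min\{q,\sqrt n\}$; let $\theta_q$ be the corresponding value of $\theta$.  Then
\begin{equation}\label{eq:flat}
\Err_n(\sigma_q)^2=\min\Bigl\{1,\frac{q\theta_q}n\Bigr\}
\asymp\min\Bigl\{1,\ \frac q{\sqrt n\,\ell_q^2},\ \frac{q^2}{n\,\ell_q^2}\Bigr\}.
\end{equation}
Indeed, both minima equal one if $\sqrt n\le q/\ell_q^2$, and otherwise $\log(e^2\kappa)\asymp\ell_q$.  For small $\varepsilon$, the right side is of order $\varepsilon^2$ exactly when $n$ has the order \eqref{eq:rank-rate}.

The states majorizing $\sigma_q$ are those of rank at most $q$.  Theorem~\ref{thm:upper} therefore bounds $\mathsf U(q,\varepsilon)$ from above.  Theorem~\ref{thm:lower} bounds $\mathsf S(r,s,\varepsilon)$ from below, with $\rho_0$ as the known reference.  Finally, $\mathsf S(r,s,\varepsilon)\le\mathsf U(q,\varepsilon)$, since copies of a known state can be prepared.

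Now suppose $\sum_{i>q}\lambda_i(\sigma)\le t$, so that $g_\sigma(b)\le qb+nt$.  If $\kappa_n(\sigma)^2\le2nt$, then $\Err_n(\sigma)^2\le2t$.  Otherwise $\kappa_n(\sigma)\le\min\{2q,\sqrt n\}$, and hence $\theta\le2\theta_q$.  In both cases $\Err_n(\sigma)^2\le2\Err_n(\sigma_q)^2+2t$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
For $0<\beta\le1$ and $d\ge\beta^{-1/\alpha}$, splitting the sum at $i=\beta^{-1/\alpha}$ gives $\sum_i\min\{\lambda_i,\beta\}\asymp\beta^{1-1/\alpha}$.  For $n\ge3$, put
\[
\beta_n=\frac{n^{-\alpha/(\alpha+1)}}{\log^2n},
\]
and assume $d\ge\beta_n^{-1/\alpha}$.  At $b=n^{1/(\alpha+1)}$ we get $N(b)\asymp b$.  Since $\kappa$ lies between $b$ and $N(b)$, it follows that $\kappa\asymp n^{1/(\alpha+1)}$.  Thus $\theta/n\asymp\beta_n$ and
\[
\Err_n(\sigma_0)^2\asymp\beta_n^{1-1/\alpha}.
\]
This has order $\varepsilon^2$ when $n\asymp\varepsilon^{-2(\alpha+1)/(\alpha-1)}\log^{-2(\alpha+1)/\alpha}(1/\varepsilon)$.  For such $n$, we have $\beta_n^{-1/\alpha}\asymp\varepsilon^{-2/(\alpha-1)}$, so the assumption on $d$ holds for large $C_\alpha$.  Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
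\end{proof}

\subsection{Bounded entropy}

Suppose only that one input has von Neumann entropy at most $h$, where $h\ge1$, in unrestricted dimension.  For $n\ge2$, the minimax error is then
\[
\Theta\Bigl(\min\bigl\{1,\sqrt{h/\log n}\bigr\}\Bigr).
\]
For the upper bound, the eigenvalues below $n^{-1/4}$ have total mass at most $4h/\log n$.  The others contribute at most $n^{1/4}\theta/n\le n^{-1/4}$ to $\Err_n^2$.  For the lower bound, take $\sigma_0=(1-t)\proj e\oplus tI_n/n$ with $t=\frac14\min\{1,h/\log n\}$.  Its entropy is at most $\log2+t\log n\le h$, and $\Err_n(\sigma_0)^2\ge t$ because $\theta\ge1/4$.

\section{Lower-bound construction via a hybrid argument}\label{sec:hard}

We now prove Proposition~\ref{prop:priors}.  The averaged state depends analytically on a single added eigenvalue, and it stays bounded in a disk whose radius is proportional to the dimension of the flat block.

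\begin{lemma}[One added eigenvalue]\label{lem:one}
Let $w=D/32$, and let $\psi$ be a Haar-random unit vector in $\C^D$.  For $x\in\C$, put $\Omega(x)=\E\,\omega\bigl(wI_D+(x-w)\proj\psi\bigr)$.  If two probability measures $\nu_0,\nu_1$ on $[0,2w]$ have the same moments through degree $K$, then
\[
\norm{\int\Omega\,d\nu_0-\int\Omega\,d\nu_1}_1\le4^{-K}.
\]
\end{lemma}

\begin{proof}
The series defining $\Omega$ converges locally uniformly in nuclear norm, so $\Omega$ is entire.  Put $s=(x-w)/w$, and let $p_\ell$ be the Poisson probabilities of mean $wD$.  The $\ell$th block of $\Omega(x)$ is $p_\ell D^{-\ell}M_\ell$, where $M_\ell=e^{-ws}\,\E(I+s\proj\psi)^{\otimes\ell}$.  Let $\phi$ be an independent copy of $\psi$, and put $O=\abs{\langle\psi,\phi\rangle}^2$.  By Cauchy--Schwarz,
\[
\norm{\Omega(x)}_1^2\le\sum_\ell p_\ell D^{-\ell}\norm{M_\ell}_F^2
=e^{-2w\re s}\,\E\sum_\ell p_\ell\Bigl(1+\frac{2\re s+|s|^2O}D\Bigr)^\ell
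=\E\,e^{w|s|^2O}.
\]
The variable $O$ has law $\operatorname{Beta}(1,D-1)$, so $\E O^j\le j!/D^j$.  For $|s|\le4$, the last expectation is therefore at most $\sum_j(16w/D)^j=2$.

By Cauchy's estimate, the coefficient of $s^j$ in $\Omega$ has nuclear norm at most $\sqrt2\cdot4^{-j}$.  We have $|s|\le1$ on $[0,2w]$, and the terms of degree at most $K$ cancel.  The difference is thus at most $2\sqrt2\sum_{j>K}4^{-j}\le4^{-K}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:priors}]
We use the following result of Lee and Jo~\cite[Lemma~5.4]{LJ}.  There is a universal $c'>0$ such that, for every $0<\delta<1/10$, there is a constant $C_\delta\ge1$ with this property.  For every $K\ge2$, there are probability measures $\bar\nu_0,\bar\nu_1$ on $[0,2C_\delta K^2]$ with mean one and equal moments through degree $K$, such that $\bar\nu_0(\{0\})\ge1-\delta$ and $\bar\nu_1([c',\infty))\ge1-\delta$.

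Cauchy--Schwarz gives $\int\sqrt x\,d\bar\nu_0\le\sqrt\delta$, whereas $\int\sqrt x\,d\bar\nu_1\ge0.9\sqrt{c'}$.  Fix $\delta=\min\{c'/4,1/20\}$, $C_*=2C_\delta$ and $c_*=0.4\sqrt{c'}$.  The images $\nu_0,\nu_1$ of these measures under $x\mapsto\mu x$ have the required support, mean and separation.

Fix an index $i$ and the values $x_j$ for $j\ne i$.  Start from $\Omega(x_i)$, merge it with $\omega(\diag(x_j:j\ne i))$ by \eqref{eq:merge}, and apply one common Haar unitary to all systems.  By invariance of Haar measure, the result is
\[
\E_V\,\omega\bigl(V(wI_{D-1}\oplus\diag(x_1,\ldots,x_k))V^*\bigr).
\]
These operations form a channel that does not depend on $x_i$.  By Lemma~\ref{lem:one} and contractivity, changing the law of $x_i$ from $\nu_0$ to $\nu_1$ changes the averaged state by at most $4^{-K}$ in nuclear norm, whatever the laws of the other coordinates.  Changing the $k$ coordinates in turn completes the proof.
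\end{proof}

\section{Discussion}

The function $\Err_n$ gives the minimax error of fidelity estimation under any majorization constraint on one of two unknown states, and one measurement attains it without being told the constraint.  When both spectra are constrained, Theorem~\ref{thm:upper} gives the smaller of the two rates.  This is optimal for two rank bounds by Corollary~\ref{cor:rank}.  We do not claim that it is optimal for two general spectra, because the flat state $\rho_0$ in our lower bound need not satisfy the second constraint.

Our results concern the number of copies.  The observable in Lemma~\ref{lem:wick} is built from a polynomial of high degree, and we have not given an efficient circuit for it.  We have also worked at constant success probability.  Taking medians gives failure probability $\delta$ at the cost of a factor $O(\log(1/\delta))$ in copies, and the optimal dependence on $\delta$ is not determined here.

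\section*{AI usage disclosure}

This manuscript, including its proofs, was produced by an AI system.

\end{document}
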